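# Over-relaxation gives a square-root speed-up for linear feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation method solves a system of linear inequalities in $\mathbb R^n$ by relaxed projections onto violated inequalities. Its classical analysis gives $O(\kappa/(w(2-w)))$ steps for halving the distance to the feasible region, where $\kappa$ is a squared Hoffman constant and $w$ is the relaxation parameter. This bound shows no benefit from over-relaxation. We prove that, under the best selection of inequalities, the worst-case number of steps is of exact order $\min\{n,\kappa\}/(2-w)+(2-w)\kappa/w$. Thus for $\kappa\ge n$ a fixed parameter reduces $\kappa$ to $\sqrt{n\kappa}$ on every system, whatever the number of inequalities, and no varying parameter in $[0,2]$ does better. An explicit randomized rule attains this bound up to a logarithm and extends to extrapolated block projections. It selects the inequality most violated at a running average. For $w=2$ and a random start, the same rule reaches an exactly feasible point after a number of reflections nearly linear in the inverse inradius.

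## 1. Introduction

### 1.1. Model and notation

We study a consistent system
$$Ax\le b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\tag{1}$$
with nonzero rows $a_i^\top$ and feasible region $S$. We write $P_S$ for the projection onto $S$ and $\operatorname{dist}(x)=\|x-P_S(x)\|$. Unmarked norms are Euclidean or spectral. The closed ball is $B(x,r)$, the volume of a set $\Omega$ is $|\Omega|$, and $v_\pm=\max\{\pm v,0\}$ entrywise.

Given a partition $\mathcal I_1,\dots,\mathcal I_t$ of the rows, put
$$f(x)=\max_{1\le i\le t}\frac{\|(A_{\mathcal I_i}x-b_{\mathcal I_i})_+\|}{\|A_{\mathcal I_i}\|},\qquad \kappa=\sup_{x\notin S}\frac{\operatorname{dist}(x)^2}{f(x)^2}.\tag{2}$$
The function $f$ is convex and 1-Lipschitz, and it vanishes exactly on $S$. In the *row case* $t=m$, it is the largest distance from $x$ to one of the half-spaces.

By Hoffman's lemma [9], $\operatorname{dist}(x)\le L\|(Ax-b)_+\|$ for some $L$ and all $x$. Hence
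$$1\le\kappa\le\zeta L^2\|A\|_F^2,\qquad \zeta=\max_i\|A_{\mathcal I_i}\|^2/\|A_{\mathcal I_i}\|_F^2 .$$

### 1.2. The relaxation method

The method of Agmon [1] and of Motzkin and Schoenberg [14] repeats the step
$$x^+=x-w\,\frac{(a_i^\top x-b_i)_+}{\|a_i\|^2}\,a_i,\qquad 0<w\le2 .\tag{3}$$
If the farthest half-space is selected, then
$$\operatorname{dist}(x^+)^2\le\Big(1-\frac{w(2-w)}{\kappa}\Big)\operatorname{dist}(x)^2.\tag{4}$$
Bounds of the same type hold for random selection [10] and for greedy selection from a random sample [6]. If $S$ has an interior point, the reflection method $w=2$ terminates [14], although that proof gives no step count. Goffin [7] related both the rate and finite termination to condition numbers of the system.

### 1.3. Greedy and block variants

Zhu, Lei and Xie [19] combined the greedy probability criterion of Bai and Wu [2] with the extrapolated block steps of Necoara [15]. Their method GRABP-a reduces to (3) in the row case. They proved (4) in expectation, with $\zeta L^2\|A\|_F^2$ in place of $\kappa$.

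This bound is best at $w=1$, yet $w=1.95$ wins in most of their experiments. On their dense $5000\times600$ instance it takes 88.5 iterations on average, against 258.4 for $w=1$. This raises the question of how much over-relaxation can gain, and under which selection rule.

### 1.4. Over-relaxation and acceleration

For consistently ordered positive definite equations, Young [18] showed that a parameter near 2 replaces the condition number by its square root. To our knowledge, no such theorem is known for general inequalities.

Existing accelerations instead add momentum to the iterate [13, 16]. The restarted fast gradient method [16] needs $O(L\|A\|)$ matrix-vector products per halving, and we do not claim to improve on that count. Our subject is what relaxed projections achieve by themselves.

### 1.5. Our contribution

We introduce the *averaged greedy over-relaxation* (AGOR) method and prove three results.

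1. In the row case, AGOR consists of steps (3) with a fixed $w$. For $\kappa\ge n$ it halves the expected distance in $O(\sqrt{n\kappa}\,\ln(2\kappa))$ steps, each as expensive as an ordinary greedy step. For arbitrary blocks, $O(n\sqrt\kappa\,\ln(2n\kappa))$ steps suffice (Theorem 3.3 and Remark 3.4).
2. Suppose $S$ contains a ball of radius $r$ whose center is within distance $R$ of a given point. With high probability, the reflection method with our rule terminates from a random start after $O(n(R/r)\ln(2nR/r))$ steps (Theorem 3.5).
3. For every $w\in(0,2)$ we determine, up to absolute constants, the worst-case complexity of (3) under the best selection of rows. The optimum over all parameter sequences is $\sqrt{\kappa\min\{n,\kappa\}}$ (Theorem 4.1).

None of these bounds involves $m$. A change of selection rule is necessary, since the rule of [19] can need order $\kappa$ steps for every $w$ (Proposition 4.2).

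Our rule adapts the bouncy particle sampler of Peters and de With, as developed by Bouchard-Côté, Vollmer and Doucet [3]. From it we take the random reflection times, their computation by line search, and the balance of inflow and outflow behind Lemma 3.1. Related dynamics appear in the billiard walk [8] and in simulated annealing [12]. Taking subgradients at a running average is an idea found in [17, 4].

### 1.6. Organization

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the matching upper and lower bounds. Section 5 concludes.

## 2. The averaged greedy over-relaxation method

For $p\notin S$, let $\mathcal I$ be the first block attaining the maximum in $f(p)$. Put
$$\lambda=(A_{\mathcal I}p-b_{\mathcal I})_+,\qquad \ell_p(x)=\frac{\lambda^\top(A_{\mathcal I}x-b_{\mathcal I})}{\|\lambda\|\,\|A_{\mathcal I}\|},\qquad g_p=\nabla\ell_p .$$
For $p\in S$, put $\ell_p=0$. In both cases $\ell_p$ is affine and
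$$\ell_p\le f,\qquad \ell_p(p)=f(p).\tag{5}$$

Let $\mu=\inf_{p\notin S}\|g_p\|$. From $f(p)\le\ell_p(p)-\ell_p(P_S(p))\le\|g_p\|\operatorname{dist}(p)$ we get $\kappa^{-1/2}\le\mu\le\|g_p\|\le1$. In the row case $\mu=1$.

Fix $\beta\in[0,\mu/2]$. For $p\notin S$, define
$$\Pi_p(x)=x-w_p\,\frac{\ell_p(x)_+}{\|g_p\|^2}\,g_p,\qquad w_p=2-\frac{\beta}{\|g_p\|}\in\Big[\frac32,2\Big].\tag{6}$$
For $p=x$ this is the extrapolated block step of [19] with parameter $w_p$. In the row case it is (3) with the constant parameter $w=2-\beta$.

As a relaxed projection onto a half-space, $\Pi_p$ is nonexpansive. With $d=\ell_p(x)_+/\|g_p\|$, expanding the square gives, for every $z\in\mathbb R^n$,
$$\|\Pi_p(x)-z\|^2=\|x-z\|^2-w_p(2-w_p)d^2+2w_p\,d\,\frac{\ell_p(z)}{\|g_p\|}.\tag{7}$$
In particular, $\Pi_p$ never increases the distance to a point of $S$.

**Algorithm 1 (one epoch of AGOR).** *Input:* $x\notin S$, $\beta$, and a budget $H>0$.

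1. Draw $p$ and $y$ independently and uniformly from $B(x,10^{-4}f(x))$. Set $\tau=1/f(x)$.
2. Set $h=0$. While $h<H$ and $y\notin S$, do the following.
   - (a) For $s\ge\tau$, define $p(s)=y+\frac{\tau}{s}(p-y)$ and $u(s)=s\,f(p(s))$.
   - (b) Draw an independent exponential variable $\xi$ of mean 1. Let $s$ be the largest solution of $u(s)=\xi+\min_{\sigma\ge\tau}u(\sigma)$.
   - (c) Set $p=p(s)$ and $\tau=s$.
   - (d) Set $x=\Pi_p(x)$, $y=\Pi_p(y)$ and $h=h+2-w_p$.

*Output:* $x$.

The method repeats epochs, and $x^k$ denotes the output of the $k$-th one. A feasible $x^k$ is left unchanged. If $\beta>0$, an epoch has at most $\lceil H/\beta\rceil$ steps.

**The three points.** The iterate $x$ moves only by relaxed projections. Its companion $y$ stays within its initial distance of $x$, because both undergo the same nonexpansive maps. The companion provides a probability density without perturbing $x$. The point $p$ is a weighted average of its initial value and the past values of $y$, with total weight $\tau$. The greedy choice is made at $p$.

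**The step times.** We have $\sigma p(\sigma)=sp(s)+(\sigma-s)y$. So (5) gives
$$u(\sigma)\ge \sigma\,\ell_{p(s)}(p(\sigma))=u(s)+(\sigma-s)\,\ell_{p(s)}(y).$$
Thus $u$ is convex, and $\ell_{p(s)}(y)$ is a subgradient of $u$ at $s$. Since $u(s)/s\to f(y)>0$, step 2(b) is well defined. Its solution satisfies
$$\xi=\int_\tau^s\ell_{p(\sigma)}(y)_+\,d\sigma\le(s-\tau)\,\ell_{p(s)}(y).\tag{8}$$
Also $u(s)\ge\xi>0$, so $p\notin S$ in step 2(d). If $s$ is regarded as time, (8) says that steps occur with intensity $\ell_{p(s)}(y)_+$. This intensity is zero once $y\in S$.

**The cost of a step.** Given $Ap-b$ and $Ay-b$, step 2(b) is a one-dimensional convex search that needs no further access to $A$. In the row case, $u$ is a maximum of $m+1$ affine functions. The search is then a two-variable linear program followed by a ratio test, and takes $O(m)$ operations [11]. Updating the residuals takes one product with $A$, as in other greedy methods.

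## 3. Convergence analysis

Consider one epoch. Let $\tau_0$ be the initial value of $\tau$, and let $\tau_1<\tau_2<\cdots$ be the step times. We write $x(s)$, $y(s)$, $p(s)$ and $u(s)=sf(p(s))$ for the state at time $s\ge\tau_0$. A subscript $j$ refers to time $\tau_j$, just before $x$ and $y$ are updated.

For the analysis we let the process continue after $h$ reaches $H$. Its intensity is at most $f(y(s))\le\operatorname{dist}(y(\tau_0))$, so a bounded time interval contains finitely many steps almost surely. We use the standard compensation formula [5]: for every nonnegative predictable process $\phi$,
$$\mathbb E\sum_{j\ge1}\phi(\tau_j)=\mathbb E\int_{\tau_0}^\infty\phi(s)\,\ell_{p(s)}(y(s))_+\,ds.\tag{9}$$

The first lemma shows that a Gibbs-type bound on the density persists while the inverse temperature $s$ grows.

**Lemma 3.1.** *Let $\tau_0$ be deterministic, and suppose that $(p(\tau_0),y(\tau_0))$ has bounded support and a density at most $\rho_0e^{-\tau_0f(p)}$. Put $W(s)=\prod_{j\ge1:\,\tau_j\le s}(w_j-1)^2$. Then, for all $s\ge\tau_0$ and all measurable $\psi\ge0$,*
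$$\mathbb E\big[W(s)\,\psi(p(s),y(s))\big]\le\rho_0\Big(\frac s{\tau_0}\Big)^n\iint\psi(p,y)\,e^{-sf(p)}\,dp\,dy .$$

*Proof.* Use the variable $q=sp$, and put $U(s,q)=sf(q/s)$ and $C=\rho_0\tau_0^{-n}$. Between steps, $y$ is constant and $dq/ds=y$. This motion preserves $dq\,dy$.

Let $\nu_s^k$ be the law of $(q(s),y(s))$, weighted by $W(s)$ and restricted to the event that at most $k$ steps have occurred by time $s$. We prove by induction on $k$, starting from $\nu_s^{-1}=0$, that
$$\nu_s^k\le Ce^{-U(s,q)}\,dq\,dy\qquad\text{for all }s\ge\tau_0.$$

First consider a step at time $\sigma$ and position $q$. Write $\ell$, $w$, $\Pi$ for the objects attached to $p=q/\sigma$. The map $\Pi$ is an affine bijection from $\{\ell>0\}$ onto $\{\ell<0\}$. It multiplies both $|\ell|$ and volume by $w-1$. Hence it carries the measure $(w-1)^2\ell(y)_+\,dy$ to $\ell(y)_-\,dy$.

By (9) and the induction hypothesis, the weighted measure of the times and states immediately after one of the first $k$ steps is therefore at most
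$$C\,\ell_{q/\sigma}(y)_-\,e^{-U(\sigma,q)}\,d\sigma\,dq\,dy .$$

Now fix a state $(q,y)$ at time $s$ and follow its line backwards. Put $\varphi(\sigma)=U(\sigma,q-(s-\sigma)y)$. As shown in Section 2, $\varphi'$ equals $\ell_p(y)$ almost everywhere along this line. The probability of moving along it from time $\sigma$ to time $s$ without a step is $\pi(\sigma)=\exp(-\int_\sigma^s\varphi'_+)$.

Decompose $\nu_s^k$ according to the time of the last step, if there is one. Its density at $(q,y)$ is at most
$$C\Big(e^{-\varphi(\tau_0)}\pi(\tau_0)+\int_{\tau_0}^s\varphi'_-\,e^{-\varphi}\,\pi\,d\sigma\Big)=Ce^{-\varphi(s)},$$
because $(e^{-\varphi}\pi)'=\varphi'_-e^{-\varphi}\pi$. This completes the induction. Finally, let $k\to\infty$ and substitute $dq=s^n\,dp$. ∎

Lemma 3.1 forces the average $p$ towards $S$. The next lemma transfers this progress to the iterate. If the steps are short, $y$ cannot separate from $p$. If they are long, even a small value of $2-w$ removes a fixed fraction of the distance.

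**Lemma 3.2.** *Let $0<\beta\le\mu/2$ and $H\ge\max\{20,25\beta^2\kappa\}$. For $x\notin S$, put*
$$\delta=\operatorname{dist}(x),\qquad z=P_S(x),\qquad \mathbb B=B(z,2\delta),\qquad T=\frac{5H^{3/2}}{\beta\delta}.$$
*Replace step 1 of Algorithm 1 by any initialization such that $\tau_0\le T/100$ is deterministic, $p\in\mathbb B$, $\|y-x\|\le10^{-4}\delta$, and $(p,y)$ has a density at most $\rho_0e^{-\tau_0f(p)}$. If*
$$\rho_0\Big(\frac T{\tau_0}\Big)^n|\mathbb B|\int_{\mathbb B}e^{-\tau_0f(p)/2}\,dp\le e^H,\tag{10}$$
*then the output $x^+$ of the epoch satisfies $\mathbb E\operatorname{dist}(x^+)^2\le(1-\frac1{2000})\delta^2$.*

*Proof.* Rescale lengths by $1/\delta$ and times by $\delta$, so that $\delta=1$. Put $\eta=10^{-4}$. At all times
$$\|x-z\|\le1,\qquad\|y-x\|\le\eta,\qquad p,y\in\mathbb B.$$
Let $\tau_*$ be the time at which $h$ reaches $H$, with $\tau_*=\infty$ if it never does.

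For $s<\tau_*$ we have $W(s)\ge e^{-3H}$, since $(1-a)^2\ge e^{-3a}$ for $0\le a\le\frac12$. Apply Lemma 3.1 with $\psi=e^{sf(p)/2}$ on $\mathbb B\times\mathbb B$ and $\psi=0$ elsewhere. With (10), this gives $\mathbb E[e^{u(s)/2};\,s<\tau_*]\le e^{4H}$ for $\tau_0\le s\le T$. Since $a_+\le e^{a/2}$ for all real $a$,
$$\mathbb E\big[(u(s)-9H)_+;\,s<\tau_*\big]\le e^{-H/2}\le e^{-10}.\tag{11}$$

Let $d(s)=\ell_{p(s)}(y(s))_+/\|g_{p(s)}\|$ if $s\le\tau_*$ and $p(s)\notin S$, and let $d(s)=0$ otherwise. Then $d(s)\le\|y(s)-z\|\le1+\eta$. Below, sums run over the steps with $\tau_j\le\min\{T,\tau_*\}$, and integrals run over $[\tau_0,T]$. Formula (9) becomes
$$\mathbb E\sum_j\frac{\phi_j}{\|g_j\|}=\mathbb E\int\phi(s)\,d(s)\,ds.\tag{12}$$
Define the number $\theta\ge0$ by $\mathbb E\int d(s)^3\,ds=T\theta^3$. Hölder's inequality gives
$$\mathbb E\int d(s)\,ds\le T\theta,\qquad\mathbb E\int d(s)^2\,ds\le T\theta^2 .$$

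*Case 1: $\theta\ge1/(20\sqrt H)$.* We have $w_j(2-w_j)\ge\frac32\beta/\|g_j\|$. By (7) and (12), the companion $y^+$ at the end of the epoch satisfies
$$\mathbb E\|y^+-z\|^2\le(1+\eta)^2-\frac32\beta T\theta^3\le(1+\eta)^2-\frac3{3200}.$$
Moreover $\|x^+-z\|^2\le\|y^+-z\|^2+2\eta$. Hence $\mathbb E\operatorname{dist}(x^+)^2\le1-\frac1{2000}$.

*Case 2: $\theta<1/(20\sqrt H)$.* If $\tau_*\le T$, then $\sum_j\beta/\|g_j\|\ge H$. By (12) and Markov's inequality,
$$\Pr(\tau_*\le T)\le\frac{\beta T\theta}{H}\le\frac14.\tag{13}$$

The vector $v=s(p-y)$ is constant between steps. By (7) with $p$ in place of $z$, step $j$ increases $\|v\|^2$ by at most $4\tau_jd_ju_j/\|g_j\|$. Initially $\|v\|\le(3+\eta)\tau_0$. Using (12) and then (11), we obtain
$$
\begin{aligned}
\mathbb E\big[\|p(T)-y(T)\|^2;\,T<\tau_*\big]
&\le\Big(\frac{3+\eta}{100}\Big)^2+\frac4T\,\mathbb E\int d(s)^2u(s)\,ds\\
&\le0.001+36H\theta^2+4(1+\eta)^2e^{-10}\le0.31^2 .
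\end{aligned}\tag{14}
$$
By (2) and (11),
$$\mathbb E\big[\operatorname{dist}(p(T));\,T<\tau_*\big]\le\frac{10H\sqrt\kappa}{T}=2\beta\sqrt{\kappa/H}\le0.4 .\tag{15}$$

We always have $\operatorname{dist}(x^+)\le1$. On the event $T<\tau_*$ we also have
$$\operatorname{dist}(x^+)\le\operatorname{dist}(x(T))\le\eta+\|y(T)-p(T)\|+\operatorname{dist}(p(T)).$$
So (13), (14) and (15) give
$$\mathbb E\operatorname{dist}(x^+)^2\le\mathbb E\operatorname{dist}(x^+)\le0.25+\eta+0.31+0.4<0.97 .$$
This proves the lemma. ∎

**Theorem 3.3.** *Let $0<\beta\le\mu/2$ and*
$$H\ge\max\big\{48n+3n\ln(n\kappa/\beta),\ 25\beta^2\kappa\big\}.$$
*Then every epoch of AGOR has at most $\lceil H/\beta\rceil$ steps, and for every starting point $x^0$,*
$$\mathbb E\big[\|x^k-P_S(x^k)\|^2\big]\le\Big(1-\frac1{2000}\Big)^k\|x^0-P_S(x^0)\|^2 .$$

*Proof.* We check the hypotheses of Lemma 3.2 for step 1 of Algorithm 1. Since $\delta/\sqrt\kappa\le f(x)\le\delta$, the conditions on the positions of $p$ and $y$ hold, and
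$$100\le25H\le\frac{5H^{3/2}}{\beta\sqrt\kappa}\le\frac T{\tau_0}\le\frac{5H^{3/2}}\beta .$$
Initially $\tau_0f(p)\le2$, so we may take $\rho_0=e^2|B(x,10^{-4}f(x))|^{-2}$. The left side of (10) is then at most
$$e^2\big(2\cdot10^9\,\kappa H^{3/2}/\beta\big)^n .$$
Using $\ln H\le\ln(3n/e)+H/(3n)$, we bound the logarithm of this quantity by
$$\frac H2+2+22n+\frac32\,n\ln(n\kappa/\beta)\le H .$$
Thus (10) holds. Apply Lemma 3.2 conditionally on $x^k$ and use induction on $k$. ∎

**Remark 3.4.** Put $\tilde n=n\ln(2n\kappa)$. Take $\beta=\min\{\mu/2,\sqrt{\tilde n/\kappa}\}$ and the smallest admissible $H$, which is $O(\tilde n)$. The expected distance is then halved in
$$O\big(\sqrt{\tilde n\kappa}+\tilde n/\mu\big)$$
steps. In the row case $\mu=1$. For any partition the bound is $O(\tilde n\sqrt\kappa)$. Throughout, $\kappa$ may be replaced by an upper bound and $\mu$ by a lower bound that is at least $\kappa^{-1/2}$. In particular, the count $\zeta L^2\|A\|_F^2$ of [19] is replaced by its square root times $n$ and a logarithm.

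We now turn to pure reflections. For $\beta=0$ the budget is never exhausted, so an epoch ends only when $y\in S$.

**Theorem 3.5.** *In the row case, suppose that $B(c,r)\subseteq S$ and $\|x^0-c\|\le R$, where $0<r\le R$. Run one epoch with $\beta=0$. In place of step 1, draw $p$ and $y$ independently and uniformly from $B(x^0,R)$, and set $x=y$ and $\tau=1/R$. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ the iterate lies in $S$ after at most*
$$C\,\frac Rr\Big(n\ln\frac{2nR}{r}+\ln\frac1\varepsilon\Big)$$
*reflections.*

*Proof.* Normalize so that $c=0$, $R=1$ and $\|a_i\|=1$. Then $b_i\ge r$, $\tau_0=1$, and $\|y\|\le2$ at all times. Put $v=s(p-y)$ and $\omega=|B(0,1)|$. Here $W=1$, and $f(p)\le2$ initially. By Lemma 3.1, the pair $(v,y)$ has density at most $e^2\omega^{-2}e^{-u}$ at time $s$, where $u=sf(y+v/s)$.

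Let $\Lambda=C_0(n\ln(2n/r)+\ln(1/\varepsilon))$ and $V=8\Lambda/r$. We have
$$(n+3)\ln(2V)\le4n\ln(256n/r)+\Lambda/4 .$$
So, for a large absolute constant $C_0$, we have $\Lambda\ge4$ and
$$n(2V)^{n+3}\le\frac\varepsilon2\,e^{\Lambda/2}.\tag{16}$$

*Late steps and steps with large $u$ are unlikely.* Let $\Omega_a=\{y:\|y\|\le2,\ f(y)\le a\}$. Since $b_i\ge r$, we have $(1+a/r)^{-1}\Omega_a\subseteq\Omega_0$. Therefore $|\Omega_a\setminus\Omega_0|\le2^n\omega\,na/r$. For $\alpha>0$ it follows that
$$
\int_{\|y\|\le2}fe^{-\alpha f}\,dy
\le\frac1\alpha\int_{\|y\|\le2,\ f>0}e^{-\alpha f/2}\,dy
=\frac12\int_0^\infty e^{-\alpha a/2}\,|\Omega_a\setminus\Omega_0|\,da
\le\frac{2^{n+1}\omega n}{r\alpha^2}.
$$

If $\|v\|\le V$, then $u\ge sf(y)-V$, and so $e^{-u/2}\le e^{-u/V}\le e^{1-sf(y)/V}$. Define
$$X=\sum_{j:\ \|v_j\|\le V}\sqrt{\tau_j}\;e^{u_j/2}.$$
The intensity is at most $f(y)$. Using (9) and the preceding integral bound with $\alpha=s/V$, we get
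$$\mathbb EX\le\frac{e^3V^n}{\omega}\int_1^\infty\sqrt s\;\frac{2^{n+1}\omega nV^2}{rs^2}\,ds=\frac{4e^3n\,2^nV^{n+2}}{r}\le n(2V)^{n+3}.$$
By (16), the event $\mathcal G=\{X\le e^{\Lambda/2}\}$ has probability at least $1-\varepsilon/2$. On $\mathcal G$,
$$\|v_j\|\le V\quad\Longrightarrow\quad u_j\le\Lambda\ \text{ and }\ \ln\tau_j\le\Lambda .\tag{17}$$

*On $\mathcal G$, every step has $\|v_j\|\le V$.* Consider a reflection in row $i$ at time $s$, with $d=a_i^\top y-b_i$. It replaces $y$ by $y-2da_i$ and $v$ by $v+2sda_i$. Since $a_i^\top v=u-sd$, the increments are
$$\Delta\|y\|^2=-4db_i,\qquad\Delta\|v\|^2=4sdu,\qquad\Delta\langle v,y\rangle=2sdb_i-2du .$$

Initially $\|v\|\le2\le V$. Suppose that the first $k$ steps have $u_j\le\Lambda$, and put $M=\sum_{j\le k}\tau_jd_j$. After these steps, the three identities give
$$\sum_{j\le k}d_j\le\frac1r,\qquad\|v\|\le2+2\sqrt{\Lambda M},\qquad2rM-\frac{2\Lambda}r\le2\|v\|+4 .$$
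Hence $rM\le2\Lambda/r+2\sqrt{\Lambda M}$, which implies $M\le9\Lambda/r^2$ and $\|v\|\le V$. By (17) and induction, these bounds hold for every $k$ for which step $k$ exists.

*Counting the steps.* Let $\xi_j$ be the exponential variable used in step $j$. By (8),
$$\xi_j\le d_j(\tau_j-\tau_{j-1})\le\tau_jd_j\ln(\tau_j/\tau_{j-1}).$$
If $\mathcal G$ holds and step $k$ exists, the Cauchy–Schwarz inequality gives
$$\sum_{j\le k}\sqrt{\xi_j}\le\sqrt{M\ln\tau_k}\le3\Lambda/r .$$
The $\xi_j$ are independent, and $c_0=-\ln\mathbb Ee^{-\sqrt{\xi_1}}$ is a positive absolute constant. By Markov's inequality, the probability that $\sum_{j\le k}\sqrt{\xi_j}\le3\Lambda/r$ is at most $e^{3\Lambda/r-c_0k}$. For $k=\lceil4\Lambda/(c_0r)\rceil$ this is at most $e^{-\Lambda}\le\varepsilon/2$.

So, with probability at least $1-\varepsilon$, the epoch ends before step $k$. At that point $x=y\in S$. ∎

## 4. The exact complexity of the relaxation method

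This section concerns the row case. Let $N_w(n,K)$ be the least $N$ with the following property. For every consistent system in $\mathbb R^n$ with $\kappa\le K$ and every starting point, some sequence of at most $N$ steps (3) with parameter $w$ halves the distance to $S$. Define $N_*(n,K)$ in the same way, but allow a different parameter in $[0,2]$ at each step.

**Theorem 4.1.** *For all $n\ge2$, $K\ge1$ and $w\in(0,2)$,*
$$N_w(n,K)=\Theta\Big(\frac{\min\{n,K\}}{2-w}+\frac{(2-w)K}{w}\Big),\qquad N_*(n,K)=\Theta\Big(\sqrt{K\min\{n,K\}}\Big),$$
*with absolute implied constants.*

*Proof.* Put $\beta=2-w$.

*Upper bounds.* If $\beta>\frac12$ or $K\le n$, the bound on $N_w$ follows from (4). Otherwise we apply Lemma 3.2 with $H=20n+25\beta^2K$ and the following initialization. Set $\tau_0=T/100$ and draw $y$ uniformly from $B(x,10^{-4}\delta)$. Independently, draw $p$ from $\mathbb B$ with density $e^{-\tau_0f}/Z$, where $Z$ is the normalizing constant.

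By convexity, $f((p+z)/2)\le f(p)/2$. Hence $\int_{\mathbb B}e^{-\tau_0f/2}\le2^nZ$. The left side of (10) is therefore at most
$$(100\cdot2\cdot10^4\cdot2)^n\le e^{16n}\le e^H .$$
So some realization of the epoch reduces the squared distance by the factor $1-\frac1{2000}$ in at most $\lceil H/\beta\rceil$ steps. An absolute number of repetitions gives $N_w=O(n/\beta+\beta K)$.

The choice $\beta=\min\{1,\sqrt{n/K}\}$ gives the upper bound on $N_*$.

*First lower bound.* Let $k=\min\{n,\lfloor K\rfloor\}$ and impose $\pm x_i\le0$ for $i\le k$. Then $\kappa\le k$. Start from $x_i=1$ for $i\le k$. Each step multiplies at most one $x_i^2$ by $1-w\beta$, so it lowers the squared distance by at most $2\beta$. Thus $N_w\ge3k/(8\beta)$.

*Second lower bound.* For $0<\gamma\le1$ and $\gamma'=\sqrt{1-\gamma^2}$, consider the wedge
$$\gamma x_1\pm\gamma'x_2\le0,\tag{18}$$
with starting point $(1,0)$ at distance 1. Moving along the first axis shows that $\operatorname{dist}\le f/\gamma$. Also $\operatorname{dist}(x)\ge x_1$.

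A step with violation $d$ lowers $x_1^2+x_2^2$ by $w\beta d^2$ and lowers $x_1$ by $w\gamma d$. By the Cauchy–Schwarz inequality, $N$ steps lower $x_1$ by at most $\gamma\sqrt{wN/\beta}$. Taking $\gamma=K^{-1/2}$ gives $N_w\ge\beta K/(4w)$.

*Lower bound for varying parameters.* Let $k=\min\{\lfloor n/2\rfloor,\lfloor K\rfloor\}$. Take $k$ copies of (18) in orthogonal planes, with $\gamma=\sqrt{k/K}$, each started at $(1,0)$. Then $\kappa\le k/\gamma^2=K$.

In each copy, $x_1^2+x_2^2\le1$ at all times. A nontrivial step with parameter $w\in[0,2]$ replaces $x_2$ by $(1-w\gamma'^2)x_2\mp w\gamma\gamma'x_1$. So it increases $|x_2|$ by at most $2\gamma$. The $j$-th step in a copy therefore has violation at most $(2j-1)\gamma$, and after $j$ steps
$$x_1\ge1-2\gamma^2j^2 .$$

To halve the distance, at least $k/2$ copies must reach $x_1\le1/\sqrt2$. Each of them needs at least $1/(3\gamma)$ steps. Hence $N_*\ge\sqrt{kK}/6$, and $k\ge\min\{n,K\}/3$. ∎

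Finally, the speed-up cannot be obtained by tuning $w$ in the method of [19]. For single rows of unit norm and residuals $r_i=(a_i^\top x-b_i)_+$, that method keeps the rows with
$$r_i^2\ge\frac12\max_jr_j^2+\frac1{2m}\sum_jr_j^2 .$$
In the version tested in [19], it samples among them with probability proportional to $r_i^2$.

**Proposition 4.2.** *For every $K\ge2$ there are a system of four inequalities in $\mathbb R^2$ with $\kappa=K$ and a starting point with the following property. For every $w\in(0,2]$, this rule needs at least $K/84$ steps to halve the expected distance.*

*Proof.* Take the rows $(\pm\gamma,\pm\gamma')$ with $\gamma=K^{-1/2}$, and let $b=0$. Then $S=\{0\}$ and $f=\gamma|x_1|+\gamma'|x_2|$, so $\kappa=K$. Start at $(1,0)$, so that $\|x\|\le1$ throughout.

If $\gamma'|x_2|\le20\gamma$, all residuals are at most $21\gamma$. A step then changes $x_1$ by at most $42\gamma^2$.

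Otherwise exactly two rows are violated. Their first entries have opposite signs, and their residuals are $r_{1,2}=\gamma'|x_2|\pm\gamma|x_1|$. The threshold is at most $\frac34r_1^2$, while $r_2^2\ge(19/21)^2r_1^2$. So both rows are kept, and the expected change of $x_1$ has absolute value
$$w\gamma\,\frac{r_1^3-r_2^3}{r_1^2+r_2^2}\le\frac32\,w\gamma\,(r_1-r_2)\le6\gamma^2 .$$
After $N$ steps, therefore, $\mathbb E\operatorname{dist}(x)\ge\mathbb Ex_1\ge1-42N/K$. ∎

## 5. Conclusions

With a suitable selection of inequalities, the relaxation method has a square-root speed-up on every consistent system with $\kappa\gg n$. In that regime the best parameter satisfies $2-w=\Theta(\sqrt{n/\kappa})$, and the resulting count $\sqrt{n\kappa}$ cannot be improved in the worst case. Greedy selection at a running average attains it up to a logarithm.

The constants have not been optimized, and we report no experiments. Our results concern ill-conditioned systems and a new selection rule, so they do not explain the particular iteration counts in [19].

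Three questions remain. The logarithm-free bound of Theorem 4.1 uses an initialization that depends on $P_S(x)$, and we do not know an equally sharp rule that is cheap to run. For ill-conditioned blocks, we do not know whether the term $\tilde n/\mu$ in Remark 3.4 is needed. Finally, the product of wedges in Section 4 needs order $\sqrt n\,R/r$ reflections from its starting point, and it is open whether the factor $n$ in Theorem 3.5 can be lowered to $\sqrt n$.

## References

1. S. Agmon, The relaxation method for linear inequalities, *Canad. J. Math.* 6 (1954), 382–392.
2. Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, *SIAM J. Sci. Comput.* 40 (2018), A592–A606.
3. A. Bouchard-Côté, S. J. Vollmer and A. Doucet, The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method, *J. Amer. Statist. Assoc.* 113 (2018), 855–867.
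4. A. Cutkosky, Anytime online-to-batch, optimism and acceleration, *Proc. ICML*, 2019.
5. M. H. A. Davis, *Markov Models and Optimization*, Chapman & Hall, 1993.
6. J. A. De Loera, J. Haddock and D. Needell, A sampling Kaczmarz–Motzkin algorithm for linear feasibility, *SIAM J. Sci. Comput.* 39 (2017), S66–S87.
7. J.-L. Goffin, The relaxation method for solving systems of linear inequalities, *Math. Oper. Res.* 5 (1980), 388–414.
8. E. Gryazina and B. Polyak, Random sampling: billiard walk algorithm, *European J. Oper. Res.* 238 (2014), 497–504.
9. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
10. D. Leventhal and A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, *Math. Oper. Res.* 35 (2010), 641–654.
11. N. Megiddo, Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems, *SIAM J. Comput.* 12 (1983), 759–776.
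12. P. Monmarché, Piecewise deterministic simulated annealing, *ALEA* 13 (2016), 357–398.
13. M. S. Morshed, M. S. Islam and M. Noor-E-Alam, Sampling Kaczmarz–Motzkin method for linear feasibility problems: generalization and acceleration, *Math. Program.* 194 (2022), 719–779.
14. T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.* 6 (1954), 393–404.
15. I. Necoara, Faster randomized block Kaczmarz algorithms, *SIAM J. Matrix Anal. Appl.* 40 (2019), 1425–1452.
16. I. Necoara, Yu. Nesterov and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, *Math. Program.* 175 (2019), 69–107.
17. Yu. Nesterov and V. Shikhman, Quasi-monotone subgradient methods for nonsmooth convex minimization, *J. Optim. Theory Appl.* 165 (2015), 917–940.
18. D. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.* 76 (1954), 92–111.
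19. L. Zhu, Y. Lei and J. Xie, A greedy randomized average block projection method for linear feasibility problems, arXiv:2211.10331, 2022.
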